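# Hard to Learn, Hard to Forget: An Exact Law for Weak-to-Strong Generalization in Pre-Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pre-trained student can beat a weak teacher by learning the easy part of a task from the teacher's labels while keeping a hard skill that the teacher lacks. Fitting those labels, however, pushes the student to erase the skill. We determine when it does. For a two-layer network of width $p$ in dimension $d$, whose first layer carries a pre-trained spike of size $\tau$, we derive the exact asymptotic training and test errors of full-batch gradient flow on the squared loss. A skill of information exponent $k$ starts to be forgotten on the time scale $(p/\tau^2)^{k-1}$, and only if the number of weak labels is at least of order $d(p/\tau^2)^{k-1}$. Below this threshold, the student fits the weak labels to any fixed tolerance and keeps the whole skill. Above it, keeping the whole skill requires early stopping. Learning and forgetting obey the same law, and the hard direction remains in the weights even after the skill has left the predictions.

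## 1 Introduction

In weak-to-strong generalization, a pre-trained student is fine-tuned on the predictions of a weaker teacher and ends up more accurate than that teacher (Burns et al., 2024). The phenomenon matters for the supervision of models that know more than their supervisors. Such supervision is useful only if it does not train away what the supervisor does not know.

Moniri and Hassani (2025, Section 3) proposed a nonlinear model of this situation. The target has an easy, task-specific component and a hard component shared across tasks. The teacher learns only the easy one, while the student has the hard direction planted in its first layer. They show that after one gradient step on a correlation loss, the student's weights are aligned with both directions. They also suggest that longer training can erase the hard direction, which would make early stopping necessary.

This leaves the main questions about the mechanism open. Alignment of weights does not imply a smaller test error. Moreover, the correlation loss does not penalize a skill that is orthogonal to the teacher, whereas the squared loss treats that skill as an error to be removed. Does the student still win when it is trained until it fits the weak labels? How much weak supervision does it take to destroy a skill?

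We answer both questions by solving the training dynamics.

### 1.1 Contributions

- In Section 3, we characterize the function learned by gradient flow on the nonlinear network, at polynomially long times and with full reuse of the data. Each Hermite degree along the hard direction evolves at an explicit rate. The same theorem shows that pre-training produces the student we study.

- In Section 4, we compute the weak-to-strong gain in test error. For a student that fits its labels, the gain has a phase transition at $n\asymp d(p/\tau^2)^{k-1}$ weak labels, and we give its exact profile. The result covers the spike sizes $\tau=o(\sqrt p)$ that can represent the skill, up to factors $d^\delta$ at the two ends, with $\delta>0$ arbitrarily small.

### 1.2 Related Works

**Theoretical Results.** Sharp analyses of weak-to-strong generalization mostly use frozen features (Medvedev et al., 2025; Wu et al., 2026; Oliveira and Paquette, 2026). Among the exceptions, Oh et al. (2025) study a convolutional student without pre-training, and Yao et al. (2026) treat pre-training as a warm start for a single-index student.

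The closest follow-up to Moniri and Hassani (2025) is Awano and Suzuki (2026). They run online SGD on a correlation loss, with transformed labels and inputs concentrated on a task subspace. They prove that the target direction is acquired and that other directions are preserved at termination. We use the squared loss on unmodified labels and isotropic inputs, so the skill is directly penalized. We obtain test errors on both sides of the forgetting threshold.

That larger spikes give access to higher polynomial degrees was shown for a ridge readout by Moniri et al. (2024), following Ba et al. (2022). Our rate $\lambda_\star$ is the self-induced regularization found by Montanari and Zhong (2022) for linearized networks.

Our formulas agree with a formal linearization at the pre-trained weights, but the standard arguments do not justify this linearization in our range. The guarantee of Oymak and Soltanolkotabi (2020) needs $pd\gtrsim n^2$. Weak-convexity arguments (Taheri and Thrampoulidis, 2023) need a width of order the fourth power of the distance traveled, which here reaches times of order $\sqrt p$. Forgetting can take time nearly $p^{1-1/k}$. To go that far, we adapt the virtual trajectories indexed by a net of Stöger and Zhu (2024). We combine them with leave-one-out trajectories (Ma et al., 2020) and PAC-Bayesian smoothing (Oliveira, 2016).

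**Empirical Studies.** Burns et al. (2024) report that students can overfit to weak labels, and also that larger students agree less with the errors of their supervisor. Luo et al. (2026) distinguish fast suppression of behavior from slow drift of representations during fine-tuning. Each of these observations has a counterpart in our results.

### 1.3 Notation

We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. Function norms $L^N$ refer to the standard Gaussian measure. The orthonormal Hermite polynomials are $\varphi_l=\mathrm{He}_l/\sqrt{l!}$, and $Z\sim\mathsf N(0,1)$. All limits are as $d\to\infty$. We write $a\lesssim b$ for $a\le Cb$, and $a\prec b$ for $|a|\le d^{o(1)}b$ with a deterministic $o(1)$.

## 2 The Easy–Hard Model

Inputs are $x\sim\mathsf N(0,I_d)$, and the target is
$$f_\star(x)=\sigma_e(\beta_e^\top x)+\sigma_h(\beta_h^\top x),\qquad \sigma_h=\sum_{l=k}^{\bar k}\alpha_l\varphi_l .$$
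Here $\beta_e,\beta_h$ are orthonormal, $\sigma_e\in L^2$, and $\alpha_k,\alpha_{\bar k}\ne0$. The information exponent of the hard link is $k\ge2$. We write $x=z\beta_h+\xi$ with $\xi\perp\beta_h$.

The student is
$$f_W(x)=\sum_{j=1}^p a_j\sigma(w_j^\top x),\qquad a_j\in\{\pm p^{-1/2}\}.$$
We split the rows of $W$ as $w_j=h_j\beta_h+v_j$ with $v_j\perp\beta_h$, and $V$ is the matrix with rows $v_j$. Set $c_l(s)=\mathsf E\,\sigma^{(l)}(sZ)$ and $c_l=c_l(1)$.

**Assumption 1.** *The functions $\sigma$ and $s\mapsto s\sigma'(s)$ are smooth, with bounded derivatives of every order $\ge1$. Also, $c_l\neq0$ for all $l\ge1$.*

Examples are the softplus and $\tanh$ activations with a generic shift of the argument.

**Assumption 2.** *The teacher $f_{\rm w}$ satisfies $\|f_{\rm w}\|_{L^2}=O(1)$ and $\sup_x\|\nabla^2f_{\rm w}(x)\|_{\rm op}\prec d^{-1/2}$.*

The Hessian condition holds for every linear teacher. It also holds for two-layer teachers with bounded $\sigma''$, $\|W\|_{\rm op}\prec1$ and $\|a\|_\infty\prec d^{-1/2}$, such as the one-step teacher of Moniri and Hassani (2025). We write
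$$f_{\rm w}=f_{\rm aff}+\zeta,\qquad f_{\rm aff}(x)=\mathsf Ef_{\rm w}+b^\top x,\qquad b=\mathsf E\nabla f_{\rm w}.$$
The nonlinear part $\zeta$ may have norm of order one, but it is asymptotically uncorrelated with the target.

**Assumption 3.** *For fixed $\delta,C>0$, we have $p\le Cd$ and $\|f_{W_0}\|_{L^2}=O(1)$. The initial rows are $w_j^0=\theta u_j\beta_h+v_j^0$, where:*

- *$\theta=\tau/\sqrt p$ satisfies $d^\delta p^{-1/4}\le\theta\le d^{-\delta}$;*
- *$|u_j|\le C$, and the empirical law of the $u_j$ converges to a law with infinite support;*
- *$\|V_0\|_{\rm op}\prec1$ and $\max_j\big|\|v_j^0\|-1\big|=O(d^{-\delta})$.*

The three listed conditions hold for a matrix with $\mathsf N(0,1/d)$ entries plus the rank-one spike $\theta u\beta_h^\top$. We treat $W_0$ and $f_{\rm w}$ as deterministic, by conditioning if necessary.

The student receives $n\le d^C$ fresh inputs with labels $y(x_i)$ and follows the gradient flow
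$$\dot W=-\tfrac12\nabla\widehat{\mathcal L}(W),\qquad \widehat{\mathcal L}(W)=\frac1n\sum_{i=1}^n\big(f_W(x_i)-y(x_i)\big)^2 .$$
We allow $y(x)=g(z)+f_{\rm w}(x)$ for a fixed polynomial $g$. Weak supervision is the case $g=0$. Pre-training is the case $g=\sigma_h$, $f_{\rm w}=0$.

## 3 The Dynamics of Learning and Forgetting

The dynamics are described by the following rates.

**Definition 4.** *Let $\kappa=\operatorname{Var}\sigma'(Z)$ and $\lambda_\star=\kappa d/n$. For $l\ge2$, let $s_l$ be the minimum of $p^{-1}\sum_j\pi(u_j)^2$ over monic polynomials $\pi$ of degree $l-1$. Define*
$$\lambda_l=\frac{l\,c_l^2\,s_l}{(l-1)!}\Big(\frac{\tau^2}{p}\Big)^{l-1},\qquad \Phi_l(t)=\frac{\lambda_l}{\lambda_l+\lambda_\star}\Big(1-\mathrm e^{-(\lambda_l+\lambda_\star)t}\Big).$$

Assumption 3 gives $s_l\asymp1$. Fix an integer $L\ge\max\{\bar k,\deg g,1+3/\delta\}$ and decompose the initial residual orthogonally as
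$$f_{W_0}-y=(\text{an affine function})+\sum_{l=2}^Lm_l^0\varphi_l(z)+f_\perp .$$

**Theorem 5.** *Let Assumptions 1–3 hold, and let $d^\delta\le T\le\min\{C'n/d,\ \tau^2d^{-\delta}\}$ for any fixed $C'$. With $c=\delta/100$ and with probability tending to one, the following hold uniformly over $t\in[d^{\delta/2},T]$:*
$$\Big\|f_{W(t)}-y-f_\perp-\sum_{l=2}^L\big(1-\Phi_l(t)\big)m_l^0\varphi_l(z)\Big\|_{L^2}\le d^{-c},\tag{1}$$
$$\widehat{\mathcal L}(W(t))=\mathrm e^{-2\lambda_\star t}\Big(\|f_\perp\|_{L^2}^2+\sum_{l=2}^L(m_l^0)^2\mathrm e^{-2\lambda_lt}\Big)+O(d^{-c}),\tag{2}$$
$$\max_j\|w_j(t)-w_j^0\|\le\theta d^{-c},\qquad\|V(t)\|_{\rm op}\prec1.\tag{3}$$

The affine part of the labels is learned first. A disagreement in degree $l$ along $\beta_h$ is then removed from the training set in two competing ways. The network changes its predictions everywhere at rate $\lambda_l$, and it memorizes individual samples at rate $\lambda_\star$. Only the first affects test predictions, and $\Phi_l$ is the fraction removed in that way.

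We next construct the pre-trained student. Gaussian integration by parts gives
$$\mathsf E[f_W\varphi_l(z)]=\frac1{\sqrt{l!}}\sum_ja_jc_l(\|w_j\|)h_j^l.\tag{4}$$
At $W_0$ this is $O(\sqrt p\,\theta^l)$, so representing $\sigma_h$ requires $\theta\gtrsim p^{-1/(2\bar k)}$. An extra factor $d^\delta$ suffices.

**Proposition 6.** *Let Assumptions 1 and 3 hold with $\theta\ge d^\delta p^{-1/(2\bar k)}$ and $f_{W_0}=0$, as obtained by duplicating neurons with opposite output signs. Train for time $T=d^\delta\theta^{-2(\bar k-1)}$ on $n\ge dT$ labels $\sigma_h(z_i)$. With probability tending to one, $W(T)$ again satisfies Assumption 3, with the same $\theta$ and the same limiting law, and $\|f_{W(T)}-\sigma_h(z)\|_{L^2}=o(1)$.*

## 4 Weak-to-Strong Generalization

We now fine-tune on weak labels. Throughout this section, Assumptions 1–3 hold and
$$g=0,\qquad \theta\ge d^\delta p^{-1/(2\bar k)},\qquad\|f_{W_0}-\sigma_h(z)\|_{L^2}\to0 .$$
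The test errors are $\mathcal L_{\rm w}=\|f_{\rm w}-f_\star\|_{L^2}^2$ and $\mathcal L_{\rm s}(t)=\|f_{W(t)}-f_\star\|_{L^2}^2$.

**Theorem 7.** *Uniformly over the times in Theorem 5,*
$$\mathcal L_{\rm w}-\mathcal L_{\rm s}(t)=\|\zeta\|_{L^2}^2+\sum_{l=k}^{\bar k}\alpha_l^2\big(1-\Phi_l(t)^2\big)+o_{\mathbb P}(1).$$

The first term is the gain from not copying the teacher's nonlinear errors. The second is the gain from the hard skill. It has its full value $\|\sigma_h\|_{L^2}^2$ at every admissible time $t=o(1/\lambda_k)$, so early stopping always protects the skill.

The next theorem describes a student that is instead trained until it fits the weak labels. Define
$$n_l=\frac{\kappa d}{\lambda_l}\asymp d\Big(\frac p{\tau^2}\Big)^{l-1}.$$

**Theorem 8.** *Let $d^{1+\delta}\le n\le\tau^2d^{1-2\delta}$, a range that contains $n_k,\dots,n_{\bar k}$ with polynomial room on both sides. Fix $0<\varrho<\|\sigma_h\|_{L^2}^2$, and let $t_\varrho$ be the first time that $\widehat{\mathcal L}\le\varrho$. With probability tending to one, $t_\varrho=O(n/d)$ and*
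$$\mathcal L_{\rm w}-\mathcal L_{\rm s}(t_\varrho)=\|\zeta\|_{L^2}^2+\sum_{l=k}^{\bar k}\alpha_l^2\bigg[1-\Big(\frac n{n+n_l}\Big)^2\bigg]+O(\sqrt\varrho)+o(1).$$
*In particular:*

- *If $n/n_k\to0$, the gain from the hard skill tends to $\|\sigma_h\|_{L^2}^2$, for every $\varrho$.*
- *If $n/n_l\to\infty$, the gain from its components of degree at most $l$ is $O(\sqrt\varrho)+o(1)$.*

Since $n\ll pd$ throughout this range, the student is over-parameterized on both sides of the transition. Within the admissible range, widening the network at fixed $\tau$ raises the threshold, and enlarging the spike lowers it. For a skill of pure degree $k$ and the smallest admissible spike, the threshold is $dp^{1-1/k}$ up to a factor $d^{O(\delta)}$.

By (3), $W(t)\beta_h$ changes by a vanishing relative amount even when the skill is completely forgotten. Thus weight alignment cannot certify a weak-to-strong gain. The fine-tuned network also still satisfies Assumption 3, so Theorem 5 shows that it relearns the skill from labels $\sigma_h(z)$ at asymptotically the original rates.

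**Mechanism of Weak-to-Strong Generalization.** To imitate the teacher on new inputs, the student must learn the function $-\sigma_h$, which is exactly as hard for it as learning $\sigma_h$. With fewer than about $n_k$ weak labels, memorizing the disagreements is faster. The student then generalizes the teacher's easy knowledge, reproduces the teacher's ignorance only on the training set, and keeps its own skill elsewhere. The information exponent that makes the skill hard to learn is what protects it.

## 5 Conclusion

We obtained an exact law for the gain that a pre-trained network draws from a hard skill under weak supervision. It identifies the sample size at which early stopping becomes necessary.

The analysis concerns gradient flow on the first layer and, as in Moniri and Hassani (2025), takes the spike as given. It reaches every fixed training tolerance, but not the limit $t\to\infty$ at fixed $d$. It also leaves open the boundary $\theta\asymp p^{-1/(2\bar k)}$, where we expect forgetting to reshape the spike itself.

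## A Preliminaries

We use Gaussian concentration, Bernstein's inequality and the standard operator-norm bounds for matrices with independent sub-Gaussian rows (Vershynin, 2018). We also use the Gaussian Poincaré inequality $\|F-\mathsf EF\|_{L^N}\le C_N\|\nabla F\|_{L^N}$ (Pisier, 1986).

Set $\Lambda=\log d$, $K=d^{\delta/100}$, $\varepsilon=T^{-1/2}$ and $\chi=\sqrt T/\tau$. The assumptions give
$$\theta\le K^{-100},\quad \varepsilon,\chi\le K^{-50},\quad d^{-1/2}\lesssim p^{-1/2}=\chi\theta\varepsilon\le\theta^2,\quad d/n\lesssim\varepsilon^2,\quad\theta^{L-1}\le d^{-3}.$$
These relations are used without further mention.

Let $\langle s,s'\rangle_n=n^{-1}\sum_is_is_i'$, with norm $\|\cdot\|_n$, and identify functions with their values on the sample. Define
$$J_WM(x)=\sum_ja_j\sigma'(w_j^\top x)M_j^\top x ,$$
where $M_j$ is the $j$-th row of $M$. Let $J_W^*$ be the adjoint for $\langle\cdot,\cdot\rangle_n$. With $r=f_W-y$, the flow is $\dot W=-J_W^*r$.

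For $\varsigma$ with bounded derivatives of all orders $\ge1$, Taylor's formula gives
$$\mathsf E_\xi\,\varsigma(hz+v^\top\xi)=\sum_{l\le l'}\mathsf E\varsigma^{(l)}(\|v\|Z)\frac{(hz)^l}{l!}+O(|hz|^{l'+1}).\tag{5}$$
Hence $\mathsf E_\xi f_{W_0}$ is a polynomial with bounded coefficients, up to a negligible error. Moreover, $\|\nabla_\xi f_{W_0}\|\prec1$ and $\|\nabla f_{\rm w}(x)\|\prec1+\|x\|/\sqrt d$. By the Poincaré inequality, every fixed $L^N$ norm of $f_{W_0}-y$ and of $f_\perp$ is $\prec1$.

With probability tending to one, both functions are therefore $\prec1$ on the sample, and $\|r(0)\|_n\lesssim1$. Since the flow dissipates the loss,
$$\|r(t)\|_n\lesssim1,\qquad\int_0^TA^2\,dt\lesssim1,\qquad\text{where } A=(\|\dot W\|^2+\varepsilon^2)^{1/2}.\tag{6}$$
In particular, $\|W(t)-W_0\|^2\le C_1T$ for a constant $C_1$. Define
$$\mathcal W=\Big\{W:\ \|W-W_0\|^2\le C_1T,\ \ \|V\|_{\rm op}\le K,\ \ \max_j\|w_j-w_j^0\|\le\theta/K\Big\}.$$

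### A.1 Uniform Concentration

Below, $E$ always denotes a subspace of $\beta_h^\perp$ of dimension at most two. Its projector is $\mathsf P_E$, and we set $x_E=\mathsf P_Ex$ and $y^E(x)=y(x-x_E)$.

Let $\Pi\psi=\mathsf E_\xi\psi+\mathsf E_\xi[\psi\xi]^\top\xi$ be the projection onto functions affine in $\xi$, and let $\operatorname{clip}$ truncate to $[-\Lambda,\Lambda]$. The class $\Psi$ consists of the functions $z^le^\top x$, with $l\le L$ and $e\perp\beta_h$ a unit vector, together with
$$\psi^\circ=(I-\Pi)\big[\sigma^{(\iota)}(w^\top x)\operatorname{clip}(e^\top x)^\iota\big],\qquad\iota\in\{1,2\},\ \|w\|\le2,\ \|e\|=1.$$
Each $\psi\in\Psi$ depends only on $(z,x_E)$ for some $E=E(\psi)$. It satisfies $\mathsf E_\xi\psi=0$ and $|\psi|\lesssim\Lambda^2(1+|z|)^L(1+\|x_E\|)$.

The class has $O(d)$ parameters, on which it depends with Lipschitz constants polynomial in $d$. A *net* means a $d^{-C}$-net of the parameters, with $C$ large. It has $\exp(O(d\Lambda))$ points.

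**Lemma 9.** *With probability tending to one, the following hold.*

*(a) $\|X^\top X/n-I\|_{\rm op}\lesssim\varepsilon$. For all $i\ne i'$, we have $|z_i|\le\Lambda/2$, $\big|\|\xi_i\|^2-d\big|\le\Lambda\sqrt d$ and $|x_i^\top x_{i'}|\le\Lambda\sqrt d$.*

*(b) For all unit $e$, $\sum_i((e^\top x_i)^2-\Lambda^2)_+\lesssim d$. For all matrices $M$ and vectors $s\in\mathbb R^n$,*
$$\big\|\,s\cdot\|Mx\|\,\big\|_n\lesssim(\Lambda\|s\|_n+\varepsilon\|s\|_\infty)\|M\|.$$

*(c) For all $\psi\in\Psi\cup\{\varphi_0,\dots,\varphi_L\}$, all $W$ with rows of norm at most $2$, and all $M$,*
$$\langle J_WM,\psi\rangle_n-\mathsf E[J_WM\cdot\psi]\prec\varepsilon\|M\|.$$

*(d) For $\varsigma(s)=\sigma'(s)$ or $s\sigma'(s)$, all $W\in\mathcal W$ and all $\gamma\in\mathbb R^p$,*
$$\Big\|\sum_j\gamma_j\big[\varsigma(w_j^\top x)-\mathsf E_\xi\varsigma(w_j^\top x)\big]\Big\|_n\lesssim K^2\|\gamma\|.$$

*(e) For all $E$ and $i$, $(y-y^E)(x_i)\prec\|x_{i,E}\|$ and $\|y-y^E-b^\top x_E\|_n\prec\varepsilon$.*

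*Proof.* Part (a) is standard.

(b) A union bound gives $\|X_I\|_{\rm op}^2\lesssim d+|I|\Lambda$ for every set $I$ of rows. Taking $I=\{i:|e^\top x_i|>\Lambda\}$ proves the first claim. The singular value decomposition and convexity then give $\sum_i(\|Mx_i\|^2-\Lambda^2\|M\|^2)_+\lesssim d\|M\|^2$, which implies the second.

(c) After truncation to $|z|\le\Lambda$, the product $\psi\,\sigma'(w^\top x)e^\top x$ is sub-exponential with polylogarithmic norm. Bernstein's inequality on a net bounds its empirical deviation by $\prec\sqrt{d/n}$, uniformly. Sum over rows, using $\sum_j|a_j|\|M_j\|\le\|M\|$.

(d) Put $\vartheta=1/K$ and $\tilde\varsigma=\sum_{l\le N}(-\vartheta^2/2)^l\varsigma^{(2l)}/l!$, with $N$ a large constant. Then $\tilde\varsigma$ is $O(1)$-Lipschitz, and Taylor expansion gives
$$\mathsf E\tilde\varsigma(s+\vartheta'Z)=\varsigma(s)+O(d^{-1}+|\vartheta'-\vartheta|).\tag{7}$$
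Condition on the $z_i$, and fix $(h_j)$ and a unit $\gamma$. For a matrix $\tilde V$, set
$$Y_i(\tilde V)=\frac{\sum_j\gamma_j\big[\tilde\varsigma(h_jz_i+\tilde v_j^\top\xi_i)-\mathsf E_\xi\tilde\varsigma(h_jz_i+\tilde v_j^\top\xi)\big]}{1+\|\tilde V\|_{\rm op}}.$$
This is a centered $O(1)$-Lipschitz function of $\xi_i$. So $\mathsf E\exp(c'\sum_iY_i^2)\le2^n$ for a constant $c'>0$.

Let $\mathbb Q_V$ be the Gaussian law centered at $V$ with coordinate variance $\vartheta^2/d$. Apply Markov's inequality on a net of $(h,\gamma)$, which has $\exp(O(p\Lambda))\le\mathrm e^n$ points. This gives $\mathsf E_{\mathbb Q_{V_0}}\exp(c'\sum_iY_i^2)\le\mathrm e^{Cn}$ for all $(h,\gamma)$. The variational inequality $\mathsf E_{\mathbb Q}F\le\mathrm{KL}(\mathbb Q\|\mathbb Q')+\log\mathsf E_{\mathbb Q'}\mathrm e^F$ now yields
$$\mathsf E_{\mathbb Q_V}\sum_iY_i^2\lesssim n+d\|V-V_0\|^2/\vartheta^2\lesssim nK^2 .$$
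Since $\mathsf E_{\mathbb Q_V}\|\tilde V\|_{\rm op}^2\lesssim K^2$, Cauchy–Schwarz gives $\big\|\mathsf E_{\mathbb Q_V}[(1+\|\tilde V\|_{\rm op})Y]\big\|_n\lesssim K^2$. By (7) with $\vartheta'=\vartheta\|\xi\|/\sqrt d$, this vector differs from the one in (d) by $O(\Lambda\sqrt{p/d})$ in each entry.

(e) The map $\nabla\zeta$ is centered and has Lipschitz constant $\prec d^{-1/2}$. Thus the vectors $\sqrt d\,\nabla\zeta(x_i)$ have sub-Gaussian norm $\prec1$, and
$$\zeta(x_i)-\zeta(x_i-x_{i,E})\prec s_i\|x_{i,E}\|,\qquad s_i=\min\big\{1,\ \|\mathsf P_E\nabla\zeta(x_i)\|+\|x_{i,E}\|/\sqrt d\big\}.$$
The operator-norm bound gives $\|s\|_n\prec d^{-1/2}$ uniformly in $E$. Apply (b). ∎

We work on this event from now on. Apply (b) with
$$s=\|a\odot(\sigma'(Wx)-\sigma'(W'x))\|\lesssim\min\{1,\ p^{-1/2}\|(W-W')x\|\},$$
where $\odot$ is the entrywise product. Whenever $\|W-W'\|\lesssim K$, this gives
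$$\|(J_W-J_{W'})M\|_n\lesssim\varepsilon\|M\|,\qquad\|f_W-f_{W'}-J_{W'}(W-W')\|_n\lesssim\varepsilon\|W-W'\|.\tag{8}$$

### A.2 Structure of the Network

Let $m_l(W)=\mathsf E[(f_W-y)\varphi_l(z)]$ and $\mathbf m(W)=\mathsf E[(f_W-y)\xi]$. Both are $O(1)$-Lipschitz in $W$.

**Lemma 10.** *If $\|V\|_{\rm op}\le2K$ and $\max_j\|w_j-w_j^0\|\le\theta$, then for every fixed $N\ge2$,*
$$\Big\|f_W-y-f_\perp-\sum_{l=0}^Lm_l(W)\varphi_l(z)-\mathbf m(W)^\top\xi\Big\|_{L^N}\lesssim K\theta.$$

*Proof.* The coordinates of $Wx-V_0\xi$ and $W_0x-V_0\xi$ are Gaussian with variance $O(\theta^2)$. Hence, up to $O(K\theta)$ in $L^N$,
$$\nabla_\xi(f_W-f_{W_0})=(V-V_0)^\top\big(a\odot\sigma'(V_0\xi)\big).$$
The coordinate of the right side along a unit vector $e$ has Lipschitz constant $\lesssim Kp^{-1/2}\|(V-V_0)e\|$. Summing over a basis, the vector is within $O(Kp^{-1/2}\|V-V_0\|)=O(K\theta)$ of its mean in $L^N$. The mean of the left side is $\mathbf m(W)-\mathbf m(W_0)$. Apply the Poincaré inequality in $\xi$, and use (5) for the conditional mean given $z$. ∎

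The next lemma shows that the network can move along the functions $z^le^\top x$. It also shows that the component of any motion along these functions is controlled by the change in training predictions. Put $Q_{jl}=c_{l+1}(\|v_j\|)(h_j/\theta)^l/l!$.

**Lemma 11.** *Let $W\in\mathcal W$ and $J=J_W$, and let $e$ be a unit vector.*

*(i) For $l\le l'\le L$, let $Q$ have columns $0,\dots,l'$, and let $q$ be column $l$ of $Q(Q^\top Q/p)^{-1}$. Then $U=(a\odot q)e^\top$ satisfies $\|U\|\lesssim1$ and*
$$\|JU-(\theta z)^le^\top x\|_n\lesssim\Lambda(\Lambda\theta)^{l'+1}+\Lambda K^2p^{-1/2}+\varepsilon.$$
*The last term can be dropped if $e=\beta_h$. For $l'=L$, the bound is $O(\varepsilon)$.*

*(ii) Suppose $e\perp\beta_h$. For a matrix $D$, set*
$$B(x)=\sum_ja_j(D_j^\top e)\sigma'(w_j^\top x),\qquad P(z)=\sum_ja_j(D_j^\top e)\sum_{l\le L}Q_{jl}(\theta z)^l.$$
*Then $\|B-P\|_n\lesssim K^2p^{-1/2}\|D\|$, and the coefficients of $P$ are $\prec\|JD\|_n+\varepsilon\|D\|$.*

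*Proof.* (i) We have $Q_{jl}=c_{l+1}u_j^l/l!+o(1)$. By Assumptions 1 and 3, $Q^\top Q/p$ is bounded below, so $q$ has bounded entries. By (5),
$$p^{-1}\sum_jq_j\mathsf E_\xi\sigma'(w_j^\top x)=(\theta z)^l+O(|\theta z|^{l'+1}).$$
Apply Lemma 9(d) with $\gamma=q/p$. Then use Lemma 9(b), or simply $|z_i|\le\Lambda$ when $e=\beta_h$.

(ii) The first claim follows from (5) and Lemma 9(d). For the second, integrate by parts along $e$:
$$\mathsf E[JD\cdot P\,e^\top x]=\mathsf E[PB]+\sum_ja_j(v_j^\top e)\,\mathsf E[P\sigma''(w_j^\top x)D_j^\top x].$$
The right side is $\|P\|_{L^2}^2+O(Kp^{-1/2}\|D\|\|P\|_{L^2})$. By Lemma 9(c), the left side is $\prec(\|JD\|_n+\varepsilon\|D\|)\|P\|_{L^2}$. ∎

## B Proof of Theorem 5

Define $\mu_l=\langle r,z^l\rangle_n$ and $\nu_l=n^{-1}\sum_ir_iz_i^l\xi_i$. Consider a time interval $[0,t_1]\subseteq[0,T]$ on which
$$W\in\mathcal W,\qquad\|r\|_\infty\le K,\qquad\sup_{\psi^\circ}|\langle r,\psi^\circ\rangle_n|\le K\varepsilon,\qquad\sup_{l\le L,\ \|e\|=1}\int_0^{t_1}(e^\top\nu_l)^2dt\le K^2.\tag{9}$$
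In Sections B.1–B.4 we strictly improve every bound in (9) that involves $K$, on one event that does not depend on $t_1$. The bounds hold at time zero; for the third, see Section B.3. By continuity, they then hold up to $T$. Section B.5 solves the resulting equations. Integrals without limits are over $[0,t_1]$.

### B.1 The Force on a Neuron

Let $F(w)=\langle r,\sigma(w^\top x)\rangle_n$, so that $\dot w_j=-a_j\nabla F(w_j)$. We have $|\langle r,JU\rangle_n|\le\|\dot W\|\|U\|$ for every $U$. Lemma 11(i) with $l'=L$ therefore gives
$$\|\nu_l\|+|\mu_{l+1}|\lesssim\theta^{-l}A\quad(0\le l\le L),\qquad|\mu_0|\lesssim A.\tag{10}$$
For the last bound, take $U=\operatorname{diag}(a)W$ instead. By (5) and Lemma 9(d), $JU$ is within $O(\varepsilon)$ of a polynomial in $z$. Its constant term is $c_2+o(1)$ and its $l$-th coefficient is $O(\theta^l)$, so the bound on $\mu_0$ follows from the others.

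Define the seminorm $\omega(v)=\sum_{l=1}^L\theta^{l-1}|v^\top\nu_l|$. By (9) and (10), for every matrix $M$ and every time-independent $v$,
$$\Big(\sum_j\omega(M_j)^2\Big)^{1/2}\lesssim\theta^{-1}A\|M\|_{\rm op},\qquad\int\omega(v)^2dt\lesssim K^2\|v\|^2.\tag{11}$$
In particular, $\omega(v)\lesssim\theta^{-1}A\|v\|$.

We claim that for $w=h\beta_h+v$ with $|h|\lesssim\theta$ and $\|w\|\le2$,
$$\|\nabla F(w)\|\lesssim KA+\omega(v),\qquad\|\nabla^2F(w)\|_{\rm op}\lesssim\theta^{-1}(A+\omega(v)).\tag{12}$$
The directional derivatives of $F$ are $\langle r,\sigma^{(\iota)}(w^\top x)(e^\top x)^\iota\rangle_n$. Clipping $e^\top x$ changes them by $O(Kd/n)$, by Lemma 9(b). Applying $\Pi$ then changes them by at most $K\varepsilon$, by (9). Removing the clipping under $\Pi$ costs less than any power of $d$, because $|z_i|\le\Lambda/2$.

Thus, up to $O(K\varepsilon)$, the first two derivatives of $F$ are those of $\langle r,\Pi\sigma(w^\top x)\rangle_n$. Expanding in $h$, they are those of
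$$\sum_{l=0}^L\frac{h^l}{l!}\Big[c_l(\|v\|)\mu_l+c_{l+1}(\|v\|)\,v^\top\nu_l\Big].$$
The functions $v\mapsto c_l(\|v\|)=\mathsf E\sigma^{(l)}(v^\top\xi)$ have bounded derivatives. Differentiating and using (10) proves (12).

Since $\omega(v_j)\lesssim\omega(v_j^0)+A$, equations (6), (11) and (12) give
$$\|w_j(t)-w_j^0\|\lesssim K\sqrt{T/p}=K\chi\theta\le K^{-49}\theta.\tag{13}$$
This improves the row bound in $\mathcal W$.

They also give $\max_j\|\dot w_j\|\lesssim p^{-1/2}\theta^{-1}A\le\theta A$. Differentiating the flow and dropping the nonpositive term $-\|J\dot W\|_n^2$, we get
$$\frac12\frac{d}{dt}A^2\le-\sum_ja_j\dot w_j^\top\nabla^2F(w_j)\dot w_j\lesssim\chi\varepsilon\sum_j(A+\omega(v_j))\|\dot w_j\|^2\lesssim K\chi\varepsilon A^3.$$
As $\varepsilon\int A\,dt\lesssim1$, we have $A(t)\le2A(s)$ for $s\le t$. Hence (6) implies
$$A(t)\lesssim\min\{1,t^{-1/2}\}.\tag{14}$$

### B.2 Virtual Flows

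We compare $W$ with two kinds of flows $W'$.

- **Removing a subspace $E$.** Train on the inputs $x_i-x_{i,E}$ with labels $y^E(x_i)$, starting from $W_0(I-\mathsf P_E)$. The rows of $W'$ stay orthogonal to $E$.
- **Removing sample $i$.** Delete the $i$-th term of the loss and start from $W_0$.

In both cases, each row is constrained to the ball of radius $\theta$ around its initial value. The constrained flow is unique, decreases its loss, and moves no faster than the norm of its gradient. Its velocity is the negative gradient minus a vector $H$ in the normal cone of the constraint set (Brézis, 1973).

The flow $W'$ is independent of what was removed. Its speed is polynomial in $d$, so bounds proved by independence on a fine time grid extend to all times.

Write $J=J_W$, $J'=J_{W'}$ and
$$\dot W'=-J'^*r'+G-H .$$
In the first case, $r'=f_{W'}-y^E$ and $G=(J'^*r')\mathsf P_E$. In the second case, $r'=f_{W'}-y$ on the retained samples. We set $r_i'=r_i$ and $G=r_i\nabla_Wf_{W'}(x_i)/n$, and we omit sample $i$ from the norms $\|J'D\|_n$ and $\|R\|_n$ below.

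For a correction $U(t)$ to be chosen, let
$$\Delta=W-W',\qquad D=\Delta-U,\qquad R=r-r'-J'D,\qquad\Gamma=\|(J-J')^*r\|.$$
Then $\dot D=-(J-J')^*r-J'^*(r-r')-(G+\dot U)+H$. Provided that $\langle H,D\rangle\le0$, this gives
$$\frac d{dt}\|D\|^2+\|r-r'\|_n^2+\|J'D\|_n^2\le\|R\|_n^2+2\Gamma\|D\|+2|\langle G+\dot U,D\rangle|.\tag{15}$$

**The curvature term.** Suppose that, for some $\rho$ and on a time interval starting at zero,
$$\|\Delta\|\lesssim\rho,\qquad\|\Delta_j\|\lesssim\|\Delta_j(0)\|+\theta\rho\quad\text{for all }j.\tag{16}$$
Put $\omega_j=\omega(v_j^0)+\omega(\mathsf P_Ev_j^0)$, with $E=0$ in the second case. The segment from $w_j$ to $w_j'$ lies within $O(\theta)$ of $\{v_j^0-s\mathsf P_Ev_j^0:0\le s\le1\}$. On it, (12) gives $\|\nabla^2F\|_{\rm op}\lesssim\theta^{-1}(A+\omega_j)$.

Row $j$ of $(J-J')^*r$ is $a_j(\nabla F(w_j)-\nabla F(w_j'))$. By (6) and (11), on that interval,
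$$\Gamma\lesssim\chi\varepsilon\Big[KA\rho+\Big(\sum_j\|\Delta_j(0)\|^2\omega_j^2\Big)^{1/2}\Big],\qquad\text{so}\qquad\int\Gamma\,dt\lesssim K\chi\rho.\tag{17}$$

### B.3 Removing a Subspace

Let $E=E(\psi)$ for $\psi$ in a net of $\Psi$. Given the data seen by $W'$, the vectors $x_{i,E}$ are independent standard Gaussians. The following two bounds fail with probability $\exp(-Cd\Lambda)$, with $C$ as large as we wish. They therefore hold simultaneously over the net and the time grid.

First, a sub-Gaussian tail bound gives
$$\langle r',\psi\rangle_n\prec\varepsilon .\tag{18}$$
Here we used $\|r'\|_n\le\|r'(0)\|_n\prec1$.

Second, let $e$ belong to a fixed orthonormal basis of $E$. The projection of $(e^\top x_i)_i$ onto the span of the $p$ vectors $r'\sigma'(w_j'^\top x)$ has Euclidean norm $O(\sqrt{d\Lambda})$. Thus, for all $\gamma\in\mathbb R^p$ and $s=r'\sum_j\gamma_j\sigma'(w_j'^\top x)$,
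$$|\langle s,e^\top x\rangle_n|\lesssim\sqrt\Lambda\,\varepsilon\|s\|_n+d^{-10}\|\gamma\|.\tag{19}$$
The last term accounts for times between grid points.

**The correction.** The true flow learns $b^\top x_E$, and the virtual flow cannot. We therefore take $U=(a\odot q)(\mathsf P_Eb)^\top$, with $q$ from Lemma 11(i) at $W(t)$, for $l=0$ and $l'=L$. Then
$$\|U\|\lesssim1,\qquad\|JU-b^\top x_E\|_n\lesssim\varepsilon,\qquad\int\|\dot U\|dt\lesssim\chi .$$
The last bound follows from $\|\dot q\|\lesssim\|\dot Q\|\lesssim A/\theta$.

The rows of $H$ are orthogonal to $E$, and $W(I-\mathsf P_E)$ satisfies the constraints. Hence $\langle H,D\rangle\le0$. Initially $\|D(0)\|\prec1$. We work while $\|D\|\le K$, so that (16) holds with $\rho=K$.

**The remainder.** We have
$$R=[f_W-f_{W'}-J'\Delta]+(J'-J)U+[JU-b^\top x_E]-[y-y^E-b^\top x_E].$$
By (8) and Lemma 9(e),
$$\|R\|_n\lesssim\varepsilon(\|D\|+d^{o(1)}).\tag{20}$$

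**The missing gradient.** For each basis vector $e$ of $E$, let $B,P$ be as in Lemma 11(ii). Let $B'$ be $B$ with $W'$ in place of $W$. Then $\langle G,D\rangle=\sum_e\langle r'B',e^\top x\rangle_n$.

Since $\|B-B'\|_n\lesssim p^{-1/2}\|\Delta\|\|D\|$, we have $\|B'-P\|_n\lesssim K^2p^{-1/2}\|D\|$. On the sample we also have
$$|B'-P|\lesssim\|D\|,\qquad|r_i'|\le K+C\|\Delta x_i\|+d^{o(1)}\|x_{i,E}\|.$$
Lemma 9(b) bounds $r'(B'-P)$, and Lemma 11(ii) with (8) bounds $r'P$:
$$\|r'(B'-P)\|_n\lesssim\varepsilon\|D\|(\|D\|+d^{o(1)}),\qquad\|r'P\|_n\prec\|J'D\|_n+\varepsilon\|D\|.$$
By (19) and Young's inequality,
$$2|\langle G,D\rangle|\le\|J'D\|_n^2+C\sqrt\Lambda\,\varepsilon^2\|D\|^2+d^{o(1)}\varepsilon^2.$$

Insert this and (20) into (15). The terms containing $\Gamma$ and $\dot U$ integrate to $O(K^3\chi)=o(1)$. Since $T\varepsilon^2=1$ and $\mathrm e^{C\sqrt\Lambda}=d^{o(1)}$, Grönwall's inequality gives
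$$\sup_t\|D\|^2+\int\|r-r'\|_n^2dt\prec1.\tag{21}$$
In particular, $\|D\|$ never reaches $K$, and $\|\Delta\|\prec1$.

**Consequences.** For a unit $e\in E$, we have $\|Ve\|=\|\Delta e\|\prec1$. Taking $\psi=z^le^\top x$ in (18) and using (21) gives $\int(e^\top\nu_l)^2dt\prec1$.

For $\psi=\psi^\circ$, equations (8), (18), (20) and Lemma 9(c) show that
$$\langle r,\psi^\circ\rangle_n-\mathsf E[JD\cdot\psi^\circ]\prec\varepsilon .$$
Given $x-x_E$, the function $\psi^\circ$ is orthogonal to affine functions of $x_E$. In the expectation, we may therefore replace $\sigma'(w_j^\top x)$ by $\sigma'(w_j^\top x)-\sigma'(w_j^\top(x-x_E))$. This gives
$$\mathsf E[JD\cdot\psi^\circ]\prec p^{-1/2}\sum_j\|\mathsf P_Ev_j\|\|D_j\|\prec\varepsilon.$$
At $t=0$, this argument uses only $W_0\in\mathcal W$ and $\|D(0)\|\prec1$. So it also verifies the third bound in (9) initially.

Passing from the net to the whole class, we obtain $\|V\|_{\rm op}\prec1$ and improve the last two bounds in (9).

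Finally, take $\psi=e^\top x$. We have $\mathsf E[f_{W'}e^\top x]=0$ and $\mathsf E[y\,e^\top x]=b^\top e$. Apply Lemma 9(c) along the segment from $W'$ to $W$. Together with (18) and Lemma 9(a,e), this gives $e^\top(\nu_0-\mathbf m(W))\prec\varepsilon$. By (10),
$$\|\mathbf m(W(t))\|\prec A(t).\tag{22}$$

### B.4 Removing a Sample

Let $W'$ omit sample $i$, and put $S_j=\sigma'(v_j^{0\top}\xi_i)-c_1(\|v_j^0\|)$. Apply Gaussian concentration in $x_i$, using independence and $\|V_0\|_{\rm op}\prec1$. Simultaneously for all $i$, all $i'\ne i$ and all times,
$$\max_j|(w_j'-v_j^0)^\top x_i|\lesssim\Lambda\theta,\qquad\frac1p\sum_j\sigma'(w_j'^\top x_{i'})S_j\prec p^{-1/2},\qquad\frac1p\sum_j\sigma'(v_j^{0\top}\xi_i)S_j=\kappa+O(d^{-\delta}).\tag{23}$$

We choose the correction that memorizes sample $i$:
$$U_j(t)=-\frac{a_jS_jx_i}{n}\int_0^tr_i\,ds.$$
With $\rho=Kd^{-1/2}$, we have $\|U_j\|\lesssim\rho p^{-1/2}=o(\theta)$. So $W-U$ satisfies the constraints, and $\langle H,D\rangle\le0$. We work while
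$$\|D(t)\|^2+\int_0^t\|r-r'\|_n^2ds\le1/d ,\tag{24}$$
which implies $\|\Delta\|\lesssim\rho$.

The constraints act row by row, so
$$\frac d{dt}\|\Delta_j\|\lesssim\chi\varepsilon(A+\omega_j)\|\Delta_j\|+p^{-1/2}\big(\|r-r'\|_n+\rho\varepsilon^2\big).$$
By (11) and Grönwall's inequality, $\|\Delta_j\|\lesssim\theta\rho$. Hence (16) and (17) hold.

On the retained samples, $R=J'U+[f_W-f_{W'}-J'\Delta]$. By (23) and Lemma 9(a), the first term is $\prec\rho p^{-1/2}$ in each entry. The second is $O(p^{-1/2}\|\Delta x\|^2)$, and $\|\Delta x\|\lesssim K$ on the sample. Thus $\|R\|_n\lesssim K\rho p^{-1/2}$.

Row $j$ of $G+\dot U$ equals
$$n^{-1}r_i\,a_j\big(c_1(\|v_j\|)+O(\Lambda\theta)\big)x_i.$$
For $e=\xi_i/\|\xi_i\|$, the sum $\sum_ja_jc_1(\|v_j\|)D_j^\top e$ is the constant coefficient of $P$ in Lemma 11(ii). Replacing $J$ by $J'$ and omitting sample $i$ change $\|JD\|_n$ by $O(\varepsilon\|D\|)$. Therefore
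$$\langle G+\dot U,D\rangle\prec\rho\varepsilon^2\big(\|J'D\|_n+(\theta+\varepsilon)\rho\big).$$

Integrating (15) now bounds the left side of (24) by
$$d^{o(1)}\rho^2(K^2\theta^2+K\chi+\theta+\varepsilon)\le K^{-40}/d .$$
So (24) persists up to $t_1$, and $\sqrt d\,\|D\|\le K^{-20}$.

Expand the network at $x_i$ and use (23):
$$f_W(x_i)-f_{W'}(x_i)=J'U(x_i)+O\big(\sqrt d\,\|D\|+K^2p^{-1/2}\big)=-\lambda_\star\int_0^tr_i\,ds+O(K^{-20}).$$

The point $x_i$ is independent of $W'$. On the $W'$-measurable event $\|V'\|_{\rm op}\le2K$, apply Lemma 10 and Markov's inequality with large $N$. The remainder in that lemma is then at most $K^2\theta$ at $x_i$, for all $i$ and all grid times. Similarly, $|\mathbf m(W')^\top\xi_i|\le\Lambda\|\mathbf m(W')\|$. This event holds up to $t_1$ because $\|\Delta\|\lesssim\rho$.

Writing $m_l=m_l(W(t))$ and using (22), we conclude that
$$r_i(t)+\lambda_\star\int_0^tr_i\,ds=f_\perp(x_i)+\sum_{l=0}^Lm_l\varphi_l(z_i)+O\big(K^{-20}+d^{o(1)}A(t)\big).\tag{25}$$

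Let $\hat m_l=\langle r,\varphi_l\rangle_n$, which is $O(1)$. By Lemma 9(c), the changes in $m_l$ and $\hat m_l$ since time zero differ by $\prec\varepsilon\|W-W_0\|\lesssim1$. So $m_l\prec1$, and the right side of (25) is $\prec1$. Since $\lambda_\star T\lesssim1$, Grönwall's inequality gives $\|r\|_\infty\prec1$.

This improves the remaining bound in (9). All estimates above therefore hold on $[0,T]$.

### B.5 Solving the Dynamics

Put $t_0=d^{\delta/2}=K^{50}$ and $I_l(t)=\int_0^t\hat m_l\,ds$. For $t\ge t_0$, (14) makes the error in (25) equal to $O(K^{-20})$. By Chebyshev's inequality, the empirical Gram matrix of $f_\perp,\varphi_0,\dots,\varphi_L$ is within $d^{o(1)}n^{-1/2}$ of its mean. Averaging (25) against $\varphi_l$ gives
$$\hat m_l+\lambda_\star I_l=m_l+O(K^{-20}),\qquad t\ge t_0.\tag{26}$$

For $l=0,1$, we have $|\hat m_l|\lesssim A$ and $\lambda_\star|I_l|\lesssim\varepsilon$. Hence $m_0$, $m_1$ and $\|\mathbf m\|$ are $O(K^{-20})$ for $t\ge t_0$.

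**The equation for degree $l\ge2$.** Let $\pi$ be the minimizing polynomial in Definition 4. It is orthogonal to all lower degrees under the empirical law of the $u_j$. By (4) and (13), for $l'\ge1$,
$$\nabla_{w_j}m_{l'}=a_j\theta^{l'-1}\Big[\frac{l'c_{l'}}{\sqrt{l'!}}u_j^{l'-1}\beta_h+O(K^{-49})\Big].$$
We can therefore choose bounded, time-independent $\gamma_{l'}$ such that $\tilde m=m_l+\sum_{1\le l'<l}\gamma_{l'}\theta^{l-l'}m_{l'}$ satisfies
$$\nabla_{w_j}\tilde m=a_j\theta^{l-1}\Big[\frac{lc_l}{\sqrt{l!}}\pi(u_j)\beta_h+O(K^{-49})\Big],\qquad\tilde m-m_l\prec\theta.$$

Take $U$ from Lemma 11(i), with $e=\beta_h$ and both indices equal to $l-1$. By the orthogonality of $\pi$,
$$q_j=\frac{(l-1)!\,\pi(u_j)}{c_ls_l}+O(K^{-49}),\qquad\text{so}\qquad\nabla\tilde m=\frac{\lambda_l\theta^{1-l}}{\sqrt{l!}}U+O(\theta^{l-1}K^{-49}).$$
The same lemma gives $\langle U,\dot W\rangle+\theta^{l-1}\mu_l\prec\theta^l+K^2p^{-1/2}$. By (10), $\mu_l/\sqrt{l!}=\hat m_l+O(\theta^{2-l}A)$. Combining these,
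$$\frac{d\tilde m}{dt}+\lambda_l\hat m_l\prec\theta^{l-1}(K^{-49}A+\theta^l).$$
Let $T_l=K^{20}\theta^{-2(l-1)}$. Integrating with (14) gives
$$m_l(t)=m_l^0-\lambda_lI_l(t)+O(K^{-20}),\qquad t\le\min\{T,T_l\}.\tag{27}$$

**Putting everything together.** For $t_0\le t\le\min\{T,T_l\}$, equations (26) and (27) give
$$\dot I_l+(\lambda_\star+\lambda_l)I_l=m_l^0+O(K^{-20}).$$
On $[0,t_0]$ this holds with error $O(1)$, and $(\lambda_\star+\lambda_l)t_0\lesssim K^{-50}$. Solving the equation,
$$(\lambda_\star+\lambda_l)I_l=m_l^0\big(1-\mathrm e^{-(\lambda_\star+\lambda_l)t}\big)+O(K^{-20}).$$
By (27), $m_l=(1-\Phi_l)m_l^0+O(K^{-20})$ on this interval.

For $T_l\le t\le T$, (10) and (14) give $|\hat m_l|\lesssim K^{-10}$. By (26) and $\lambda_\star T\lesssim1$, $m_l$ changes by $O(K^{-10})$ after $T_l$. The same is true of $\Phi_l$. Hence
$$m_l(t)=(1-\Phi_l(t))m_l^0+O(K^{-10})\qquad\text{on }[t_0,T],$$
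and Lemma 10 proves (1).

Substitute this into (25). The equation without its error terms has the solution
$$\mathrm e^{-\lambda_\star t}\Big(f_\perp(x_i)+\sum_{l=2}^Lm_l^0\,\mathrm e^{-\lambda_lt}\varphi_l(z_i)\Big).$$
The error terms are $\prec1$ before $t_0$ and $\prec K^{-10}$ afterwards. By Grönwall's inequality, $r_i(t)$ differs from this solution by $\prec K^{-10}$ for $t\ge t_0$. Squaring and averaging proves (2).

Finally, (3) follows from (13) and Section B.3. ∎

## C Proof of Proposition 6

The lower bound on $\theta$ gives
$$\theta^{-2(\bar k-1)}=\frac{\tau^2}{p\theta^{2\bar k}}\le\tau^2d^{-4\delta}.\tag{28}$$
So $T$ is admissible in Theorem 5. Here $f_\perp=0$, $m_l^0=-\alpha_l$ for $k\le l\le\bar k$, and the other $m_l^0$ vanish.

For $l\le\bar k$, we have $\lambda_lT\gtrsim d^\delta$ and $\lambda_\star T\lesssim1$, so $\Phi_l(T)\to1$. Now (1) gives the approximation of $\sigma_h$, and (3) shows that Assumption 3 is preserved. ∎

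## D Proof of Theorem 7

For a unit vector $e$, let $\bar\zeta(s)=\mathsf E[\zeta\mid e^\top x=s]$. Then $\mathsf E\bar\zeta=\mathsf E\bar\zeta'=0$ and $\bar\zeta''\prec d^{-1/2}$. Two applications of the Poincaré inequality give $\|\bar\zeta\|_{L^2}=o(1)$.

Thus $\zeta$ is asymptotically orthogonal to $f_\star$ and to each $\varphi_l(z)$. It follows that $m_l^0=\alpha_l+o(1)$, with $\alpha_l=0$ outside $[k,\bar k]$, and that $\|f_\perp+\zeta\|_{L^2}=o(1)$. By (1),
$$f_{W(t)}=f_{\rm aff}+\sum_l(1-\Phi_l(t))\alpha_l\varphi_l(z)+o_{\mathbb P}(1)\quad\text{in }L^2.$$

For $l\ge2$, $\varphi_l(z)$ is orthogonal to $\sigma_e(\beta_e^\top x)-f_{\rm aff}$. Writing $\mathcal L_e=\|\sigma_e(\beta_e^\top x)-f_{\rm aff}\|_{L^2}^2$, we get
$$\mathcal L_{\rm s}(t)=\mathcal L_e+\sum_l\alpha_l^2\Phi_l(t)^2+o_{\mathbb P}(1),\qquad\mathcal L_{\rm w}=\mathcal L_e+\sum_l\alpha_l^2+\|\zeta\|_{L^2}^2+o(1).$$
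Subtracting proves the theorem. ∎

## E Proof of Theorem 8

We have $n_k\gtrsim d^{1+2\delta}$ and, by (28), $n_{\bar k}\lesssim\tau^2d^{1-4\delta}$. This proves the claim about the range of $n$.

In this range, $T=C'n/d$ is admissible for every fixed $C'\ge1$. By (2), the training error at time $d^{\delta/2}$ is $\|\zeta\|_{L^2}^2+\|\sigma_h\|_{L^2}^2+o(1)>\varrho$. At time $T$, it is $O(\mathrm e^{-2\kappa C'})+o(1)<\varrho$ for large $C'$. The training error is nonincreasing, so $t_\varrho\in[d^{\delta/2},T]$.

At time $t_\varrho$, (2) gives $|\alpha_l|\,\mathrm e^{-(\lambda_l+\lambda_\star)t_\varrho}\le\sqrt\varrho+o(1)$. Since $\lambda_l/(\lambda_l+\lambda_\star)=n/(n+n_l)$, Theorem 7 yields the stated formula and its second consequence. If $n/n_k\to0$, then $\Phi_l\le n/(n+n_l)\to0$ for every $l\ge k$, which proves the first. ∎
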